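# Debiasing Logistic Regression with Imaginary Noise: arbitrary designs, incidental parameters, and a sharp leverage threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

This work determines how much leverage logistic regression can tolerate before inference at the classical rate becomes impossible. For least squares, every linear contrast is asymptotically normal on any design whose largest leverage score $h$ tends to zero. Under the same condition, logistic maximum likelihood can be biased by many standard errors. This is the incidental parameter problem. Existing remedies rely on random covariates, on special structure, or on polynomially small leverage.

We give a polynomial-time estimator for **every** fixed design with $d$ columns, bounded linear predictors and $h\le c/\log(2d)$. Each contrast has negligible bias and sub-Gaussian error, and its mean squared error is within a factor $1+O(\sqrt h)$ of the Cramér–Rao bound. The threshold is sharp up to a constant: on some designs with $h$ of order $1/\log d$, every estimator errs by polynomially many standard errors. The results cover all canonical exponential families with bounded responses, and they give entrywise guarantees for Bradley–Terry ranking on general graphs.

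The estimator averages runs of gradient descent perturbed by *imaginary* Gaussian noise. The bias created by this noise cancels the statistical bias to all orders.

## 1 Introduction and Problem Setup

Logistic models are routinely fitted with a number of parameters that grows with the data. A leaderboard has a score for each competitor, an item response model has one for each person and question, and a panel regression has a fixed effect for each unit. Such designs are sparse and structured, and their rows need not be drawn from any distribution.

For least squares this causes no difficulty. Huber (1973) showed that all contrasts are asymptotically normal as soon as the largest diagonal entry of the hat matrix tends to zero.

In a nonlinear model, small biases in many parameters accumulate (Neyman and Scott, 1948). Consider $d$ groups of $k$ binary observations, each group with its own intercept. Each fitted intercept has a first-order bias proportional to $1/k$, while their average has a standard error of order $(dk)^{-1/2}$. A correction of any fixed order leaves a bias polynomial in $1/k$, and so needs $k$ to grow like a power of $d$. This paper asks what replaces Huber's condition for logistic regression.

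### 1.1 Problem Setup and Notations

Let $X\in\mathbb R^{n\times d}$ be a deterministic matrix of rank $d$ with nonzero rows $x_j$. Let $w^*\in\mathbb R^d$ be unknown, and put $\theta=Xw^*$. We observe independent responses $y_j\in[0,1]$ with laws
$$\exp\big(\theta_jy-A_j(\theta_j)\big)\,\nu_j(dy),$$
where $\nu_j$ is a known finite measure on $[0,1]$. The mean function is $m_j=A_j'$, and the noise is $\xi=y-m(\theta)$. Here and below, a family of scalar functions acts on a vector coordinatewise.

Counting measure on $\{0,1\}$ gives logistic regression. Other choices give binomial and ordinal responses, and known offsets.

#### 1.1.1 Assumptions

We are given constants $B$ and $\mu>0$ such that the following hold.

- **(A1) Bounded linear predictors:** $|\theta_j|\le B$ for all $j$.
- **(A2) Nondegenerate responses:** $m_j'\ge\mu$ on $[-B,B]$ for all $j$.

For logistic regression, (A2) holds with $\mu=e^{-B}/4$. Since $m_j'$ is the variance of a variable in $[0,1]$, it is at most $1/4$. Throughout, $c,C>0$ denote constants that depend only on $(B,\mu)$ and may change from line to line.

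#### 1.1.2 Important Quantities

- **Leverage:** Let $P=X(X^\top X)^{-1}X^\top$, $h_j=P_{jj}$ and $h=\max_jh_j$. Since $\sum_jh_j=d$, we have $h\ge d/n$.
- **Fisher information:** Let $W=\operatorname{diag}(m_j'(\theta_j))$ and $H=X^\top WX$. We also write $Q=XH^{-1}X^\top$.

#### 1.1.3 Optimal Error Rates

For $\ell\ne0$, the Cramér–Rao bound for the contrast $\ell^\top w^*$ is
$$\sigma_\ell^2=\ell^\top H^{-1}\ell .$$
This is the variance of the linear statistic $\ell^\top H^{-1}X^\top\xi$, which is asymptotically normal when $h\to0$.

*Goal:* Find the weakest condition on $h$ under which one estimator $\hat w$ satisfies $\ell^\top(\hat w-w^*)\approx\ell^\top H^{-1}X^\top\xi$ for every contrast, on every design.

### 1.2 This Paper's Contributions

- The condition $h\le c/\log(2d)$ suffices, and it yields Wald intervals with coverage error $O(h^{1/3})$ (Theorem 1 and Corollary 2). For designs with $h=O(d/n)$, this allows $d$ of order $n/\log n$.
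- The condition is necessary up to a constant factor, in the worst case over designs (Theorem 3).
- In the Bradley–Terry model, all score differences can be estimated at their effective-resistance rate on any graph whose edges have resistance at most $c/\log(2d)$ (Corollary 4).
- The guarantees extend to analytic averages of the linear predictors (Theorem 5).

| Method | Design | Regime |
|---|---|---|
| Maximum likelihood (Portnoy, 1988; He and Shao, 2000) | under moment conditions | $d\ll n^{1/2}$ |
| First-order corrections (Sartori, 2003; Lunardon, 2018) | one-way strata | $d\ll n^{3/4}$ |
| Two-way corrections (Fernández-Val and Weidner, 2016) | array with comparable sides | $d\asymp n^{1/2}$ |
| Jackknife (Lin et al., 2024) | i.i.d. light-tailed rows | $d\ll n^{2/3}$ |
| Rescaled maximum likelihood (Sur and Candès, 2019) | i.i.d. Gaussian rows | $d\asymp n$ |
| **Algorithm 1 (this paper)** | **any fixed design** | $h\le c/\log(2d)$ |

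*Table 1: Regimes for inference at the classical rate. Logarithmic factors are suppressed for earlier work.*

*Paper organization:* Section 2 reviews earlier work, Section 3 states the results, and Section 4 explains the argument. The appendix contains complete proofs.

## 2 Related Work

*Growing dimension:* Haberman (1977), Portnoy (1988) and He and Shao (2000) analyze likelihood methods with many parameters. Mammen (1989) expands M-estimators in linear models under a polynomial condition on leverage.

For i.i.d. data, Chang et al. (2023) and Lin et al. (2024) correct the leading bias and reach $d\ll n^{2/3}$. Higher-order influence functions (Liu et al., 2017; Liu et al., 2026) and moment methods (Chen et al., 2024) go further by using U-statistics, whose unbiasedness depends on the rows sharing a distribution. Koltchinskii (2022) iterates the bootstrap for functionals that are smooth in a suitable norm. Sur and Candès (2019) treat proportional dimension for Gaussian covariates.

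*Incidental parameters:* Firth (1993) removes the first-order bias by adjusting the score. Hahn and Newey (2004) and Fernández-Val and Weidner (2016) develop corrections for panels. Conditional likelihood (Andersen, 1970) eliminates fixed effects exactly in special designs, but it does not estimate contrasts that involve those effects.

Closest in aim to this paper are Dhaene and Weidner (2023), who iterate a score correction in one-way panels, and Bonhomme et al. (2024), who combine sample splitting with estimating equations that are orthogonal to any chosen order. We know of no earlier guarantee for arbitrary designs even when $h\le d^{-\varepsilon}$ for a small fixed $\varepsilon$.

*Ranking:* Entrywise bounds and inference for Bradley–Terry scores are known on Erdős–Rényi graphs (Chen et al., 2019; Gao et al., 2023). On general graphs, the bounds of Li et al. (2022) depend on algebraic connectivity. Chen (2023) obtains effective-resistance rates for maximum likelihood once the number of comparisons meets an additional graph-dependent requirement.

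*Complex noise:* Stefanski (1989) used imaginary Gaussian noise to estimate analytic functions of a normal mean without bias. In continuous exponential families, integration by parts gives unbiased estimators of the natural parameter (Hudson, 1978). Our recursion is a discretized complex Langevin equation (Parisi, 1983). The practice of studying such equations through holomorphic observables and boundary terms appears in Aarts et al. (2010). Dieuleveut et al. (2020) analyze how noise shifts the mean of gradient descent on a nonquadratic loss.

The present contribution is to show that the two biases cancel even for discrete responses, with an error controlled by leverage and dimension alone.

## 3 Main Results

*A clipped mean function:* Each $m_j$ extends holomorphically to a strip around the real axis (Lemma 8). We modify it away from $[-B,B]$ so that gradient descent contracts everywhere.

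Put $\rho=\mu/1000$. Fix smooth functions $\pi_1,\pi_2:\mathbb R\to\mathbb R$ whose derivatives are compactly supported and take values in $[0,1]$, such that

- $\pi_1(x)=x$ for $|x|\le B+\rho$, and $|\pi_1|\le B+2\rho$;
- $\pi_2(x)=x$ for $|x|\le\rho$, and $|\pi_2|\le2\rho$.

For $\zeta\in\mathbb C$, define
$$\pi(\zeta)=\pi_1(\operatorname{Re}\zeta)+\mathrm i\,\pi_2(\operatorname{Im}\zeta),\qquad \Phi_j(\zeta)=m_j(\pi(\zeta))+\mu\big(\zeta-\pi(\zeta)\big).$$
Thus $\Phi_j=m_j$ within distance $\rho$ of $[-B,B]$.

> **Algorithm 1: Imaginary-Noise-GD**
>
> **Input:** $X,y,B,\mu$ and an integer accuracy parameter $N$.
>
> 1. Set $\gamma=N^{-6}$ and $T=\lceil 8\log N/(\gamma\mu)\rceil$.
> 2. Starting from $z=0$, apply $z\leftarrow z+\frac\mu2P(y-\Phi(z))$ a total of $\lceil8\mu^{-2}\log(1+B\sqrt n)\rceil$ times. Call the result $z^{(0)}$.
> 3. Make $N$ runs from $z^{(0)}$. In each run, draw fresh independent $g',g'',g_1,\dots,g_T\sim\mathcal N(0,I_n)$, set $G=P(g'+\mathrm ig'')/\sqrt2$, and iterate
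> $$z^{(t+1)}=z^{(t)}+\gamma\big(Py+G-P\Phi(z^{(t)})\big)+\mathrm i\sqrt{2\gamma}\,Pg_{t+1}.$$
> 4. Let $\hat\theta$ be the average of $\operatorname{Re}z^{(T)}$ over the runs.
>
> **Output:** $\hat w=(X^\top X)^{-1}X^\top\hat\theta$.

**Theorem 1.** *Assume (A1) and (A2). There are constants $c_0,N_0,C$, depending only on $(B,\mu)$, with the following property. If $N\ge\max\{d,N_0\}$ and $h\log N\le c_0$, then for every $\ell\ne0$:*

*(a)* $\ \big|\mathbb E\,\ell^\top(\hat w-w^*)\big|\le\sigma_\ell/N$;

*(b)* $\ \mathbb E\big(\ell^\top(\hat w-w^*)-\ell^\top H^{-1}X^\top\xi\big)^2\le C(h+1/N)\,\sigma_\ell^2$;

*(c)* $\ \mathbb P\big(|\ell^\top(\hat w-w^*)|>r\sigma_\ell\big)\le2e^{-r^2/C}$ *for all $r>0$.*

*Remarks:* Our default choice is $N=\max\{d,N_0,\lceil1/h\rceil\}$, which satisfies the hypothesis whenever $h\log(2d)$ is below a suitable constant. By part (b), the mean squared error is then $(1+O(\sqrt h))\sigma_\ell^2$.

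The algorithm takes $O(N^7\log N+\log n)$ gradient steps. This is polynomial in $n$ for the default choice, and we have not optimized the exponent. At the cost of more computation, the largest permitted $N$ gives a bias of at most $e^{-c/h}\sigma_\ell$.

*Confidence intervals:* Define $\hat\sigma_\ell$ like $\sigma_\ell$, with each $\theta_j$ replaced by the point of $[-B,B]$ nearest to $\hat\theta_j$.

**Corollary 2.** *If $h\log(2d)\le c$ and $N$ has its default value, then for every $\ell\ne0$,*
$$\sup_{r\in\mathbb R}\left|\mathbb P\left(\frac{\ell^\top(\hat w-w^*)}{\hat\sigma_\ell}\le r\right)-\mathbb P\big(\mathcal N(0,1)\le r\big)\right|\le Ch^{1/3}.$$

### 3.1 Sharpness of the Leverage Threshold

The grouped design from the introduction shows that the logarithm cannot be removed.

**Theorem 3.** *Consider logistic regression in which the rows of $X$ are $k$ copies of each standard basis vector, so that $h=1/k$. Let $\ell=(1/d,\dots,1/d)$. For every estimator of $\ell^\top w^*$, possibly randomized:*

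*(a) if its mean exists, its absolute bias is at least $\frac12 10^{-k-2}$ at some $w^*\in[-1,1]^d$;*

*(b) if $k+2\le\frac14\log_{10}d$, then at some $w^*\in[-1,1]^d$ its error is at least $d^{1/4}\sigma_\ell/9$ with probability at least $1/3$.*

Thus Huber's condition $h\to0$ is insufficient for any estimator, and the worst-case threshold has order $1/\log d$. Part (a) shows that the bias $e^{-c/h}$ is also optimal, up to the constant in the exponent. Particular designs, such as Gaussian ones, can tolerate larger leverage.

### 3.2 Ranking and Nonlinear Averages

*Pairwise comparisons:* Take a connected multigraph on $d+1$ items, with one comparison per edge. Item $k$ beats item $l$ with log-odds $w_k^*-w_l^*$, and one score is fixed at zero. The leverage of the edge $\{k,l\}$ is its effective resistance $R_{\rm eff}(k,l)$.

**Corollary 4.** *Suppose every edge satisfies $|w^*_k-w^*_l|\le B$ and $R_{\rm eff}(k,l)\le c/\log(2d)$. With the default $N$, with probability at least $1-\delta$, all pairs of items satisfy*
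$$\big|(\hat w_k-\hat w_l)-(w_k^*-w_l^*)\big|\le C\sqrt{R_{\rm eff}(k,l)\log(2d/\delta)}.$$

No expansion or degree regularity is required. For example, any connected graph qualifies once each comparison is repeated $C\log(2d)$ times. The design of Theorem 3 is itself a comparison graph, namely a star.

*Nonlinear averages:* Let $\varphi_1,\dots,\varphi_n$ be holomorphic and bounded by $1$ within distance $1$ of $[-B,B]$, and real on the real axis. For $a\in\mathbb R^n$, put $\Psi=a^\top\varphi(\theta)$. Up to scaling, examples include the signal strength $\frac1n\sum_j\theta_j^2$ and the factor $\frac1n\sum_jm_j'(\theta_j)$ in a logistic average partial effect. Let $\hat\Psi$ be the average of $\operatorname{Re}a^\top\varphi(\pi(z^{(T)}))$ over the runs.

**Theorem 5.** *Under the conditions of Theorem 1, with $\tilde a_j=a_j\varphi_j'(\theta_j)$,*
$$|\mathbb E\hat\Psi-\Psi|\le\|a\|/N,\qquad \mathbb E\big(\hat\Psi-\Psi-\tilde a^\top Q\xi\big)^2\le C(h+1/N)\|a\|^2 .$$

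The variance of $\tilde a^\top Q\xi$ is the Cramér–Rao bound for $\Psi$.

## 4 Proof Outline

Let $V$ be the column space of $X$, and let $V_{\mathbb C}=V+\mathrm iV$. For $z,b\in V_{\mathbb C}$, define $Z_t=Z_t(z,b)$ by
$$Z_0=z,\qquad Z_{t+1}=Z_t+\gamma\big(b-P\Phi(Z_t)\big)+\mathrm i\sqrt{2\gamma}\,Pg_{t+1}.\tag{1}$$
A run of the algorithm is $Z_t(z^{(0)},Py+G)$.

*The reference process:* The recursion forgets its starting point geometrically, so the analysis may start it at a point that depends on the unknown parameter. We choose
$$Z_t^*=Z_t(\theta+\bar G,\;Py+G),$$
where $\bar G$ is the complex conjugate of $G$. The point of this choice is that expectations of holomorphic functions of $Z_t^*$ barely change with $t$.

Call a family $\psi=(\psi_1,\dots,\psi_n)$ of smooth maps $\mathbb C\to\mathbb C$ *admissible* if their real derivatives of orders one to three are bounded by $C$, and each $\psi_j$ is holomorphic on $|\zeta-\theta_j|<\rho$. We use three such families: the identity, $\Phi$, and $\varphi\circ\pi$. The next two lemmas assume the conditions of Theorem 1.

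**Lemma 6.** *For admissible $\psi$ and $t\le T$, we have $\|\mathbb E\psi(Z_t^*)-\psi(\theta)\|\le CN^{-5/4}$.*

The proof is an induction on time. While the mean of the process is correct, concentration keeps every coordinate in the region where $\Phi$ is holomorphic. In that region, integration by parts shows that the next step barely moves the mean. The only losses are discretization error and events whose probability is exponentially small in $1/h$. We never expand around a pilot estimate, which matters because $P$ can greatly amplify errors in the maximum norm.

*The variance:* It remains to show that the nonlinear part of the recursion fluctuates little.

**Lemma 7.** *For admissible $\psi$, let $\psi^\circ_j(\zeta)=\psi_j(\zeta)-\psi_j(\theta_j)-\psi_j'(\theta_j)(\zeta-\theta_j)$. Then for $a\in\mathbb R^n$ and $t\le T$,*
$$\operatorname{Var}\big(\mathbb E[a^\top\psi^\circ(Z_t^*)\mid y]\big)\le Ch\|a\|^2 .$$

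## 5 Concluding Remarks

For logistic regression with bounded linear predictors, leverage of order $1/\log d$ is the worst-case boundary for inference at the classical rate. The analysis assumes a correctly specified canonical model, bounded responses and a known bound $B$. It leaves open non-canonical links such as the probit, the best constant in the threshold, and whether much larger step sizes can be used.

## A Appendix

Section A.1 fixes notation, and Section A.2 establishes stability and concentration for recursion (1). Sections A.3 and A.4 bound the bias and the variance. Section A.5 deduces the main results.

### A.1 Notations

Put $\lambda=\mu/4$ and $v_j=Pe_j$, so that $\|v_j\|^2=h_j$. Transposition involves no conjugation. For $z\in V_{\mathbb C}$,
$$|z_j|=|v_j^\top z|\le\sqrt{h_j}\,\|z\|.\tag{2}$$

We identify $\mathbb C$ with $\mathbb R^2$ and write $\mathrm D$ for real derivatives. An admissible family acts coordinatewise, so
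$$\|\mathrm D^r\psi(z)[u_1,\dots,u_r]\|\le C\|u_1\|\cdots\|u_r\|,\qquad r=1,2,3.\tag{3}$$

The sub-Gaussian norm of $U$ is $\inf\{r>0:\mathbb Ee^{|U|^2/r^2}\le2\}$. In an orthonormal basis of $V$, each coordinate of $P\xi$, $G$ and $Pg_t$ has sub-Gaussian norm at most $C$. By convexity, their Euclidean lengths have sub-Gaussian norm at most $C\sqrt d$.

Several steps need $h$ to be below a constant and $\gamma\le\mu/2$. Both are ensured by taking $c_0$ small and $N_0$ large.

### A.2 The Basic Recursion

**Lemma 8.** *Each $m_j$ extends holomorphically to $|\operatorname{Im}\zeta|<0.4$. The family $\Phi$ is admissible and $1$-Lipschitz. For $0<\gamma\le\mu/2$, $z\in\mathbb C^n$ and $u\in V_{\mathbb C}$,*
$$\|u-\gamma P\,\mathrm D\Phi(z)[u]\|\le(1-\gamma\lambda)\|u\|.$$

*Proof.* For real $t$, let $M(\zeta)$ be the moment generating function of $y_j$ under the parameter $t$. Since $y_j\in[0,1]$, for $|\zeta|\le0.4$ we have
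$$|M(\zeta)-1|<\tfrac12,\qquad|M'(\zeta)|<\tfrac32,\qquad m_j(t+\zeta)=M'(\zeta)/M(\zeta).\tag{4}$$
So $m_j$ is holomorphic and bounded by $3$ on the strip. On $|\operatorname{Im}\zeta|\le0.2$, Cauchy's estimates bound its first three derivatives by absolute constants, and in particular $|m_j''|\le150$. This gives admissibility.

The point $\pi(\zeta)$ lies within $3\rho$ of some $t\in[-B,B]$, so $|m_j'(\pi(\zeta))-m_j'(t)|\le450\rho\le\mu/2$. With $\Lambda=\operatorname{diag}(\pi_1',\pi_2')$, the real Jacobian of $\Phi_j$ is therefore
$$m_j'(t)\Lambda+\mu(I-\Lambda)$$
plus a matrix of norm at most $\mu/2$. The displayed matrix is diagonal with entries in $[\mu,1/4]$. Hence the Jacobian has norm at most $1$, and its symmetric part is at least $(\mu/2)I$. Using $Pu=u$,
$$\|u-\gamma P\,\mathrm D\Phi(z)[u]\|^2\le(1-\gamma\mu+\gamma^2)\|u\|^2\le(1-\gamma\lambda)^2\|u\|^2.\qquad\blacksquare$$

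For $y,y'\in[0,1]^n$, let $y^{[j]}$ be $y$ with its $j$th entry replaced by $y_j'$. Fix $z,b\in V_{\mathbb C}$ and the noise vectors. Let $\Delta_t$ be the matrix whose $j$th column is
$$Z_t(z,b+Py^{[j]})-Z_t(z,b+Py),$$
viewed as a real-linear map $\mathbb R^n\to V_{\mathbb C}$. Let $S_t$ be the matrix with entries $|(\Delta_t)_{kj}|^2$.

**Lemma 9.** *For every $\gamma\le\mu/2$, every $t$ and every realization of the noise:*

*(a) $\|Z_t(z,b)-Z_t(z',b')\|\le(1-\gamma\lambda)^t\|z-z'\|+\|b-b'\|/\lambda$, and $Z_t$ is $C$-Lipschitz in $(g_1,\dots,g_t)$;*

*(b) the first three real derivatives of $Z_t$ in $(z,b)$ have norm at most $C$;*

*(c) $\|\Delta_t\|\le2/\lambda$ and $\|S_t\|\le Ch$.*

*Proof.* (a) By Lemma 8, the map $z\mapsto z-\gamma P\Phi(z)$ is a $(1-\gamma\lambda)$-contraction of $V_{\mathbb C}$. Iterating gives the first claim. Changing the noise to $(\tilde g_r)$ changes $Z_t$ by at most
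$$\sqrt{2\gamma}\sum_{r\le t}(1-\gamma\lambda)^{t-r}\|g_r-\tilde g_r\|\le\sqrt{2/\lambda}\,\Big(\sum_{r\le t}\|g_r-\tilde g_r\|^2\Big)^{1/2}.$$

(b) Part (a) bounds the first derivative. For $r=2,3$, differentiating (1) writes $\mathrm D^rZ_{t+1}$ as $(I-\gamma P\,\mathrm D\Phi(Z_t))\mathrm D^rZ_t$ plus $\gamma$ times terms that involve only lower derivatives of $Z_t$. By (3) and induction on $r$,
$$\|\mathrm D^rZ_{t+1}\|\le(1-\gamma\lambda)\|\mathrm D^rZ_t\|+C\gamma .$$
Since $\mathrm D^rZ_0=0$, the claim follows.

(c) By (a), each column sum of $S_t$ is at most $h/\lambda^2$. By (2), the real and imaginary parts of any row of $\Delta_t$ each have norm at most $\sqrt h\|\Delta_t\|$. So each row sum of $S_t$ is at most $2h\|\Delta_t\|^2$. The Schur test gives
$$\|S_t\|\le\sqrt2\,h\|\Delta_t\|/\lambda .$$

Write $Z_t=Z_t(z,b+Py)$ and expand $\Phi$ around this point in each column:
$$\Delta_{t+1}=(I-\gamma P\,\mathrm D\Phi(Z_t))\Delta_t+\gamma P\operatorname{diag}(y'-y)-\gamma PE_t,$$
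where $|(E_t)_{kj}|\le C(S_t)_{kj}$. For small $h$, this implies $\|E_t\|\le C\|S_t\|\le\frac\lambda2\|\Delta_t\|$. Hence $\|\Delta_{t+1}\|\le(1-\gamma\lambda/2)\|\Delta_t\|+\gamma$. Since $\Delta_0=0$, both claims follow. $\blacksquare$

**Lemma 10.** *For $a\in\mathbb R^n$ and every $t$, the variable $a^\top(Z_t^*-\mathbb EZ_t^*)$ has sub-Gaussian norm at most $C\|a\|$.*

*Proof.* Take $\|a\|=1$. Given $y$, the variable $a^\top Z_t^*$ is a $C$-Lipschitz function of $(g',g'',g_1,\dots,g_t)$ by Lemma 9(a). Gaussian concentration bounds its deviation from $\mathbb E[a^\top Z_t^*\mid y]$.

Let $f(y)$ be the real or imaginary part of this conditional mean. It is a continuous function on $[0,1]^n$. Lemma 9(c) and Jensen's inequality give $\sum_j(f(y^{[j]})-f(y))^2\le4/\lambda^2$ for all $y,y'$.

We now use Theorem 6.7 of Boucheron et al. (2013). It states that if the coordinates of $y$ are independent and $\sum_j(f(y)-\inf_{y_j'}f(y^{[j]}))^2\le v$ always, then $\mathbb P(f-\mathbb Ef>r)\le e^{-r^2/(2v)}$. Applying this to $f$ and $-f$ completes the proof. $\blacksquare$

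### A.3 Lemmas for Bounding the Bias

The cancellation comes from the following identity for a single observation.

**Lemma 11.** *Let $R\ge1$ and $0<\tau\le1/(10R)$. Let $\phi(s,u)$ be holomorphic with $|\phi|\le1$ on $\{|s|,|u|<3R\}$. Let $\omega$ be a standard complex Gaussian with $\mathbb E|\omega|^2=1$, independent of $y_j$. With $\phi$ and $\partial_s\phi$ evaluated at $(\bar\omega,\omega+\tau y_j)$,*
$$\Big|\mathbb E\,\mathbf 1_{|\omega|\le R}\Big[\tau^2(\omega\phi-\partial_s\phi)+\tau\big(y_j-m_j(\theta_j+\tau\bar\omega)\big)\phi\Big]\Big|\le4\tau^2Re^{-R^2}.$$

*Proof.* Let $\chi(s,u)$ be holomorphic with $|\chi|\le K$ near $\{|s|,|u|\le R\}$. The derivatives of $\chi(\bar\omega,\omega)e^{-|\omega|^2}$ in $\bar\omega$ and in $\omega$ are, respectively,
$$(\partial_s\chi-\omega\chi)e^{-|\omega|^2}\quad\text{and}\quad(\partial_u\chi-\bar\omega\chi)e^{-|\omega|^2}.$$
Stokes' theorem on the disc $|\omega|\le R$ therefore gives
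$$\big|\mathbb E\,\mathbf 1_{|\omega|\le R}(\partial_s\chi-\omega\chi)\big|\le KRe^{-R^2},\qquad\big|\mathbb E\,\mathbf 1_{|\omega|\le R}(\partial_u\chi-\bar\omega\chi)\big|\le KRe^{-R^2}.\tag{5}$$
Conditionally on $y_j$, the first inequality bounds the first term of the lemma by $\tau^2Re^{-R^2}$.

For the second term, let $M$ be the moment generating function of $y_j$, and put $\tilde\phi(s,u)=\phi(s,u)/M(\tau s)$. By (4), $\tilde\phi$ is holomorphic and $|\tilde\phi|\le2$. If $y_j'$ is an independent copy of $y_j$, then (4) also gives
$$\big(y_j-m_j(\theta_j+\tau s)\big)\phi(s,u)=\mathbb E_{y_j'}\big[(y_j-y_j')e^{\tau y_j's}\big]\,\tilde\phi(s,u).$$

For fixed $y_j,y_j'$ and $0\le\alpha\le\tau y_j'$, define
$$J(\alpha)=\mathbb E_\omega\Big[\mathbf 1_{|\omega|\le R}\,e^{(\tau y_j'-\alpha)\bar\omega}\,\tilde\phi(\bar\omega,\omega+\tau y_j+\alpha)\Big].$$
The second term of the lemma equals $\tau\,\mathbb E[(y_j-y_j')J(0)]$. Apply the second inequality in (5) to
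$$\chi(s,u)=e^{(\tau y_j'-\alpha)s}\,\tilde\phi(s,u+\tau y_j+\alpha),$$
which is bounded by $3$. This gives $|J'(\alpha)|\le3Re^{-R^2}$, so replacing $J(0)$ by $J(\tau y_j')$ costs at most $3\tau^2Re^{-R^2}$.

Finally, $J(\tau y_j')$ depends on the responses only through $y_j+y_j'$. By symmetry, $\mathbb E[(y_j-y_j')J(\tau y_j')]=0$. $\blacksquare$

**Lemma 12.** *Suppose $\|\mathbb EZ_r^*-\theta\|\le1$ for all $r\le t$. Then for admissible $\psi$,*
$$\|\mathbb E\psi(Z_{t+1}^*)-\mathbb E\psi(Z_t^*)\|\le C(\gamma d)^{3/2}+C\gamma(t+1)d^2e^{-c/h}.$$

*Proof.* It suffices to bound the inner product with each real unit vector $a$. Put $f(z,b)=a^\top\psi(Z_t(z,b))$. This function depends on $g_1,\dots,g_t$, and its first three derivatives are bounded by $C$, by (3) and Lemma 9(b). From now on, $z=\theta+\bar G$ and $b=Py+G$.

*Step 1: reduction to single rows.* Let $g$ be a fresh standard Gaussian vector, and set
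$$\delta=\gamma(b-P\Phi(z))+\mathrm i\sqrt{2\gamma}\,Pg.$$
The noise vectors are i.i.d., so we may insert the extra step at the beginning of the run:
$$\mathbb E\,a^\top\psi(Z_{t+1}^*)=\mathbb Ef(z+\delta,b).$$

We have $\|b-P\Phi(z)\|\le\|P\xi\|+2\|G\|$. Since $PG=G$, we also have $b-P\Phi(z)=\sum_j(G_j+y_j-\Phi_j(z_j))v_j$. Expanding to second order in $\delta$ and averaging over $g$ gives
$$\mathbb Ef(z+\delta,b)-\mathbb Ef(z,b)=\gamma\sum_j\mathbb EL_j+O\big((\gamma d)^{3/2}\big),\tag{6}$$
where
$$L_j=\mathrm D_zf\big[(G_j+y_j-\Phi_j(z_j))v_j\big]+\mathrm D_z^2f[\mathrm iv_j,\mathrm iv_j].$$

*Step 2: reduction to two complex variables.* Fix $j$, and put $\tau=\sqrt{h_j}$ and $v=v_j/\tau$. Write $G=\omega v+G^\perp$, where $\omega=v^\top G$. Then $\omega$ is a standard complex Gaussian independent of $G^\perp$, and $G_j=\tau\omega$.

Let $\mathcal G$ be the $\sigma$-field generated by $G^\perp$, $(y_k)_{k\ne j}$ and $g_1,\dots,g_t$. It is independent of $(\omega,y_j)$. Define the $\mathcal G$-measurable functions
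$$Y_r(s,u)=Z_r\Big(\theta+\overline{G^\perp}+sv,\ \sum_{k\ne j}y_kv_k+G^\perp+uv\Big),\qquad F(s,u)=a^\top\psi(Y_t(s,u)).$$
Then $Z_r^*=Y_r(\bar\omega,\omega+\tau y_j)$. With derivatives evaluated at that point,
$$L_j=\tau\,\mathrm D_sF\big[\tau\omega+y_j-\Phi_j(\theta_j+\tau\bar\omega)\big]+\tau^2\,\mathrm D_s^2F[\mathrm i,\mathrm i].\tag{7}$$

Since $\Phi_j$ is $1$-Lipschitz, (7) equals $\tau\xi_j\mathrm D_sF[1]+O(\tau^2(1+|\omega|))$. Moving the evaluation point of this term to $(\bar\omega,\omega)$ costs $O(\tau^2)$, and then it has mean zero over $y_j$. So we always have
$$\big|\mathbb E[L_j\mid\mathcal G,\omega]\big|\le Ch_j(1+|\omega|).\tag{8}$$

*Step 3: $F$ is holomorphic with high probability.* Put $R=\rho\lambda/(24\sqrt h)$, which is at least $1$ for small $h$. By (2) and Lemma 9(a), for $|s|,|u|<3R$,
$$\|Y_r(s,u)-Y_r(0,0)\|_\infty\le3R\sqrt h\,(1+1/\lambda)\le\rho/4.\tag{9}$$

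Let $\mathcal A\in\mathcal G$ be the event that $\|Y_r(0,0)-\theta\|_\infty\le\rho/2$ for all $r\le t$. On $\mathcal A$, every coordinate of every $Y_r(s,u)$ lies in the disc where $\Phi$ and $\psi$ are holomorphic. Induction on $r$ in (1) shows that each $Y_r$, and hence $F$, is holomorphic on $\{|s|,|u|<3R\}$.

Suppose that $\mathcal A$ fails and $|\omega|\le R$. Then (9) gives $\|Z_r^*-\theta\|_\infty>\rho/4$ for some $r\le t$. By the hypothesis and (2), $\|\mathbb EZ_r^*-\theta\|_\infty\le\sqrt h\le\rho/8$. So some coordinate of $Z_r^*$ deviates from its mean by more than $\rho/8$.

The event $|\omega|\le R$ is independent of $\mathcal A$ and has probability at least $1/2$. Lemma 10, applied to each vector $v_k$, now gives
$$\mathbb P(\mathcal A^c)\le4(t+1)\sum_ke^{-c/h_k}\le C(t+1)\,d\,e^{-c/(2h)}.$$
The last step uses $e^{-c/h_k}\le(2h_k/c)e^{-c/(2h)}$.

*Step 4: cancellation.* On $\mathcal A\cap\{|\omega|\le R\}$, put $\phi=\partial_sF$, which is bounded by $C$. There $\mathrm D_sF[\zeta]=\zeta\phi$ and $\mathrm D_s^2F[\mathrm i,\mathrm i]=-\partial_s\phi$. Since $\tau R<\rho$, we may also replace $\Phi_j$ by $m_j$ in (7). Thus
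$$L_j=\tau^2(\omega\phi-\partial_s\phi)+\tau\big(y_j-m_j(\theta_j+\tau\bar\omega)\big)\phi .$$

Lemma 11, applied conditionally on $\mathcal G$, bounds the contribution of this event to $\mathbb EL_j$ by $Ch_jRe^{-R^2}$. By (8), its complement contributes at most $Ch_j(\mathbb P(\mathcal A^c)+e^{-R^2/2})$. Therefore
$$|\mathbb EL_j|\le Ch_j(t+1)\,d\,e^{-c/h}.$$
Summing over $j$ and substituting in (6) proves the lemma. $\blacksquare$

**Proof of Lemma 6.** Each $\bar G_j$ is a rotation-invariant complex Gaussian with $\mathbb E|G_j|^2=h_j$. By the mean value property, the event $|G_j|<\rho$ contributes zero to $\mathbb E[\psi_j(\theta_j+\bar G_j)-\psi_j(\theta_j)]$. Its complement contributes at most $C\sqrt{h_j}\,e^{-\rho^2/(2h)}$. Hence
$$\|\mathbb E\psi(Z_0^*)-\psi(\theta)\|\le C\sqrt d\,e^{-c/h}.$$

Choose $c_0$ so that the factors $e^{-c/h}$ here and in Lemma 12 are at most $N^{-10}$. Let $t\le T$, and suppose that $\|\mathbb EZ_r^*-\theta\|\le1$ for all $r<t$. Sum Lemma 12 over time, using $d\le N$ and $T\le CN^6\log N$:
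$$\|\mathbb E\psi(Z_t^*)-\psi(\theta)\|\le CN^{-3/2}\log N+CN^{-2}\log^2N\le CN^{-5/4}.$$
For the identity family and $N\ge N_0$, this is at most $1$. By induction, the supposition holds for every $t\le T$. $\blacksquare$

### A.4 Lemmas for Bounding the Variance

For a complex random variable, we write $\operatorname{Var}U=\mathbb E|U-\mathbb EU|^2$.

**Proof of Lemma 7.** Let $y'$ be an independent copy of $y$. Write $Z=Z_t^*$, and let $Z^{[j]}$ be its value with $y^{[j]}$ in place of $y$ and the same Gaussian vectors. The Efron–Stein and Jensen inequalities bound the variance in the lemma by
$$\tfrac12\,\mathbb E\sum_j\big|a^\top\big(\psi^\circ(Z^{[j]})-\psi^\circ(Z)\big)\big|^2 .$$

By Taylor's theorem, the matrix with columns $\psi^\circ(Z^{[j]})-\psi^\circ(Z)$ equals $\mathrm D\psi^\circ(Z)\Delta_t+E$, where $|E_{kj}|\le C(S_t)_{kj}$. Lemma 9(c) gives $\|\Delta_t\|\le C$ and $\|E\|\le Ch$.

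Since $\mathrm D\psi_k^\circ(\theta_k)=0$, the $k$th block of $\mathrm D\psi^\circ(Z)$ has norm at most $C|Z^*_{t,k}-\theta_k|$, where $Z^*_{t,k}$ is the $k$th coordinate of $Z$. The sum over $j$ is therefore at most
$$C\sum_ka_k^2|Z^*_{t,k}-\theta_k|^2+Ch^2\|a\|^2 .$$
Lemmas 6 and 10, together with (2), give $\mathbb E|Z^*_{t,k}-\theta_k|^2\le Ch$. $\blacksquare$

**Lemma 13.** *Let $\eta_t=\mathbb E[Z_t^*\mid y]-\theta$. Under the conditions of Theorem 1, for $a\in\mathbb R^n$,*
$$\operatorname{Var}\big(a^\top(\eta_T-Q\xi)\big)\le C(h+N^{-4})\|a\|^2 .$$

*Proof.* We have $\eta_0=0$, and taking conditional expectations in (1) gives
$$\eta_{t+1}=\eta_t-\gamma PW\eta_t+\gamma P\xi-\gamma P\,\mathbb E[\Phi^\circ(Z_t^*)\mid y].$$
Put $K=P-\gamma PWP$, so that $\|K\|\le1-\gamma\mu$. Since $PWQ=P$,
$$\eta_T-Q\xi=-K^TQ\xi-\gamma\sum_{t<T}K^{T-1-t}P\,\mathbb E[\Phi^\circ(Z_t^*)\mid y].$$
In the direction $a$, the first term has standard deviation at most $CN^{-2}\|a\|$. By Lemma 7 and the triangle inequality, the second has standard deviation at most
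$$C\gamma\sum_{r\ge0}(1-\gamma\mu)^r\sqrt h\,\|a\|\le C\sqrt h\,\|a\|.\qquad\blacksquare$$

### A.5 Main Results

#### A.5.1 Proof of Theorem 1

The warm start is recursion (1) with step size $\mu/2$, zero noise and $b=Py$. With $b=Pm(\theta)$ instead, $\theta$ would be a fixed point. Since $\|\theta\|\le B\sqrt n$, Lemma 9(a) gives $\|z^{(0)}-\theta\|\le1+\|P\xi\|/\lambda$.

Couple each run to the reference process with the same Gaussian vectors. By Lemma 9(a) and the choice of $T$,
$$\|z^{(T)}-Z_T^*\|\le N^{-2}\big(1+\|P\xi\|/\lambda+\|G\|\big).\tag{10}$$
The right side has sub-Gaussian norm at most $CN^{-3/2}$.

Put $a=X(X^\top X)^{-1}\ell$. Then
$$\ell^\top(\hat w-w^*)=a^\top(\hat\theta-\theta),\qquad\ell^\top H^{-1}X^\top\xi=a^\top Q\xi,\qquad\|a\|\le\sigma_\ell/2 .$$

Part (a) follows from Lemma 6 and (10) when $N_0$ is large. Part (c) follows from Lemmas 6 and 10, inequality (10), and the triangle inequality for the sub-Gaussian norm.

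For part (b), replace each run by its reference process using (10). Given $y$, these $N$ processes are i.i.d., and Gaussian concentration gives $\operatorname{Var}(a^\top Z_T^*\mid y)\le C\|a\|^2$. In the direction $a$, their average therefore differs from $\theta+\eta_T$ by at most $C\|a\|^2/N$ in mean square. Lemma 6 bounds the mean of $a^\top(\eta_T-Q\xi)$, and Lemma 13 bounds its variance. Taking real parts completes the proof. $\blacksquare$

#### A.5.2 Proof of Corollary 2

Let $q=Qa\in V$, with $a$ as above. Then $\sigma_\ell^2=q^\top Wq\ge\mu\|q\|^2$, so (2) gives $|q_j|\le\sqrt{h/\mu}\,\sigma_\ell$. Since $|\xi_j|\le1$, the Berry–Esseen theorem puts $q^\top\xi/\sigma_\ell$ within Kolmogorov distance $C\sqrt h$ of the standard normal.

Let $\hat W$ and $\hat Q$ be the plug-in matrices. Then $\|\hat Q\|\le1/\mu$ and
$$\hat\sigma_\ell^2-\sigma_\ell^2=a^\top\hat Q(W-\hat W)q .$$
Theorem 1(c) with $\ell=x_j$ gives $\mathbb E(\hat\theta_j-\theta_j)^2\le Ch$. Since $m_j'$ is Lipschitz, it follows that $\mathbb E\|(W-\hat W)q\|^2\le Ch\|q\|^2$. Hence $\mathbb E(\hat\sigma_\ell/\sigma_\ell-1)^2\le Ch$.

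By Chebyshev's inequality and $N\ge1/h$, two bounds hold outside an event of probability $Ch^{1/3}$: the remainder in Theorem 1(b) is at most $h^{1/3}\sigma_\ell$, and $|\hat\sigma_\ell/\sigma_\ell-1|\le h^{1/3}$. A shift and a rescaling of this size change the normal distribution function by at most $Ch^{1/3}$. $\blacksquare$

#### A.5.3 Proof of Theorem 3

We use moment matching, as in Lepski et al. (1999). Let $q\in\{k+1,k+2\}$ be odd, and put $p_r=\frac13+\frac r{3q}$ for $0\le r\le q$. For $b\in\{0,1\}$, let $\Pi_b$ give mass $2^{1-q}\binom qr$ to each $p_r$ with $r\equiv b\pmod2$.

The difference of expectations under these two laws is a multiple of a $q$th finite difference. So for smooth $f$ there is $\bar p\in[\frac13,\frac23]$ with
$$\mathbb E_{\Pi_1}f-\mathbb E_{\Pi_0}f=2^{1-q}(3q)^{-q}f^{(q)}(\bar p).$$
In particular, the two laws have the same first $k$ moments.

Now take $f(p)=\log\frac p{1-p}$. Since $q$ is odd,
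$$f^{(q)}(p)=(q-1)!\,\big(p^{-q}+(1-p)^{-q}\big)\ge(q-1)!\,2^{q+1}.$$
Writing $\alpha_b=\mathbb E_{\Pi_b}f$, we obtain
$$\delta:=\alpha_1-\alpha_0\ge\frac{4(q-1)!}{(3q)^q}\ge\frac4q(3e)^{-q}\ge10^{-q}\ge10^{-k-2}.$$

Under prior $b$, draw the $d$ coordinates of $w^*$ independently as $f(p)$ with $p\sim\Pi_b$. They lie in $[-1,1]$. The probability of any response pattern within a group is a polynomial of degree $k$ in $p$. Hence the data, and any estimator, have the same law under both priors. The prior means of $\ell^\top w^*$ differ by $\delta$, which proves (a).

In case (b), we have $\delta\ge d^{-1/4}$ and $d\ge10^{12}$. For some $b$, the estimator is at distance at least $\delta/2$ from $\alpha_b$ with probability at least $1/2$. Under that prior, Chebyshev's inequality gives
$$\mathbb P\big(|\ell^\top w^*-\alpha_b|>\delta/4\big)\le\frac{16}{d\delta^2}<\frac16 .$$
So at some $w^*$ in its support, the error is at least $d^{-1/4}/4$ with probability at least $1/3$. On this support $\sigma_\ell^2\le9/(2dk)$, and therefore $d^{-1/4}/4\ge d^{1/4}\sigma_\ell/9$. $\blacksquare$

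#### A.5.4 Proof of Corollary 4

The matrix $X^\top X$ is the graph Laplacian with the reference item removed. For the contrast $\ell$ representing $w_k-w_l$, we thus have $\ell^\top(X^\top X)^{-1}\ell=R_{\rm eff}(k,l)$. It follows that $h$ is the largest resistance of an edge, and that $\sigma_\ell^2\le R_{\rm eff}(k,l)/\mu$. Apply Theorem 1(c) and take a union bound over pairs. $\blacksquare$

#### A.5.5 Proof of Theorem 5

By Cauchy's estimates, $\psi=\varphi\circ\pi$ is admissible and $\|\tilde a\|\le C\|a\|$. The bias bound follows from Lemma 6 and (10).

The map $z\mapsto a^\top\psi(z)$ is $C\|a\|$-Lipschitz. As in the proof of Theorem 1(b), $\hat\Psi$ therefore differs from $\operatorname{Re}\mathbb E[a^\top\psi(Z_T^*)\mid y]$ by at most $C\|a\|^2/N$ in mean square. Finally,
$$\mathbb E[a^\top\psi(Z_T^*)\mid y]-\Psi-\tilde a^\top Q\xi=\tilde a^\top(\eta_T-Q\xi)+\mathbb E[a^\top\psi^\circ(Z_T^*)\mid y].$$
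By Lemma 6, the left side has mean at most $CN^{-5/4}\|a\|$ in modulus. By Lemmas 7 and 13, the right side has variance at most $C(h+N^{-4})\|a\|^2$. Combining these bounds proves the theorem. $\blacksquare$
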